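# How Often Can a Low-Bias Equilibrium Estimate Be Played? Tight Bounds for Noisy Matrix Games with a Unique Mixed Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Zhang (2026) estimate a Nash equilibrium (NE) of a zero-sum matrix game with bias $\varepsilon$ from $\widetilde O(1/\varepsilon)$ noisy samples. Small bias protects a player for one round, and we determine how far this protection can be extended. A player draws $N$ samples and then plays $T$ rounds without further feedback against an adaptive opponent. Our bounds are minimax over a small neighborhood of any game $A$ with entries in $(-1,1)$ and a unique, non-pure NE. First, if one estimate is played independently for $T\ge2$ rounds, an average loss of $\varepsilon$ costs $\Theta(\min\{\sqrt T/\varepsilon,\varepsilon^{-2}\})$ samples. Thus the rate $1/\varepsilon$ cannot be improved once the estimate is used twice. Second, arbitrary policies have a sharp threshold at $T^*=N/C(A)$, where $C(A)$ is the value of an explicit convex program. The optimal loss per round is exponentially small in $N$ for $T\le(1-\gamma)T^*$, and of order $N^{-1/2}$ for $T\ge(1+\gamma)T^*$, for each fixed small $\gamma>0$. The threshold is the same whether the opponent sees every action or only its own noisy payoffs.

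## 1. Introduction

In a two-player zero-sum matrix game $\min_x\max_y x^\top Ay$, an equilibrium strategy secures the value against every opponent, however many times it is played. When $A$ is accessible only through noisy samples of its entries, the player must rely on an estimate. An estimate whose sub-optimality gap is at most $\varepsilon$ with high probability requires order $\varepsilon^{-2}$ samples, already for a fixed $2\times2$ game with a unique mixed NE (Maiti et al., 2023).

Jiang and Zhang (2026) ask instead that the *mean* of the estimate $\bar x$ be within $\varepsilon$ of an equilibrium strategy. Their LP-resolving algorithm has an instance-dependent sample complexity of $\widetilde O(1/\varepsilon)$ for this task. Their criterion has a direct strategic meaning. To an opponent who has not seen the samples, one action drawn from $\bar x$ has law $\mathbb E[\bar x]$, so it is nearly unexploitable. However, that action also reveals something about the estimation error, which the opponent can use in the next round. This matters whenever a strategy is fitted offline and then deployed.

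**Application 1: Patrol scheduling.** A defender fits a randomized schedule to simulated outcomes. An attacker watches the schedule for some time before acting (An et al., 2012).

**Application 2: Randomized pricing.** A firm fixes a season of randomized prices after a market study. A competitor may not see these prices, but it can react to its own noisy revenue.

These examples lead to the following question.

> *For how many rounds can $N$ noisy samples protect a player at a level better than the statistical error $N^{-1/2}$?*

### 1.1. Main Results and Contributions

Fix a game $A$ with entries in $(-1,1)$ and a unique NE that is not pure. We measure the average loss per round relative to the value, in the worst case over a small neighborhood of $A$. The player gets no feedback during play. Constants may depend on $A$ and on the neighborhood.

In Section 3, we consider policies that compute one mixed strategy and play it independently in every round. For all $T\ge2$, their optimal loss is
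$$\Theta\big(\min\{\sqrt T/N,\ 1/\sqrt N\}\big).$$
Hence no estimator, however small its bias, remains $\varepsilon$-safe for two rounds with $o(1/\varepsilon)$ samples.

In Sections 4 and 5, we allow arbitrary correlation between rounds. The optimal loss then undergoes a transition at $T^*=N/C(A)$, with $C(A)$ given in Definition 4.

* For $T\ge T^*$, every policy loses at least $(c_A(1-T^*/T)-o(1))/\sqrt N$. The proof constructs an opponent that runs a multiplicative update with an imaginary step size and never observes the player's actions.
* For each $\gamma\in(0,1/2]$, one policy that knows neither $A$ nor $T$ loses at most $K_A(1-(1-\gamma)T^*/T)_+/\sqrt N+e^{-cN}$, even if all its actions are observed. Here $c$ and the neighborhood depend on $\gamma$.

For example, matching pennies with entries $\pm1/2$ has $C(A)=3$, so each safe round costs three samples.

In Section 6, we deduce that the sample complexity of loss $\varepsilon$ is $\Theta(\log(1/\varepsilon)+\min\{T,\varepsilon^{-2}\})$. A budget of order $1/\varepsilon$ therefore supports order $1/\varepsilon$ rounds, and no more.

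### 1.2. Other Related Works

Maiti et al. (2023) and Poiani et al. (2025) study the identification of approximate equilibria with high probability. This models an opponent who knows the estimate, whereas the criterion of Jiang and Zhang (2026) is our case $T=1$. We are not aware of earlier tight bounds between these extremes. A player who sees payoffs and opposing actions during play can achieve polylogarithmic total loss (Maiti et al., 2025; Zhang, 2026), so the absence of feedback is essential to our lower bounds. Gossner and Vieille (2002) study repeated play when the scarce resource is randomness rather than payoff information.

Our upper bound builds on Bernoulli factories (Keane and O'Brien, 1994; Paes Leme and Schneider, 2022). Nacu and Peres (2005) simulate analytic functions of a coin's bias with exponential tails, which already explains why a single action can have exponentially small bias. We use their theorem and their device of sampling a term of a power series. That Fisher information governs the local conversion of one experiment into another, with vanishing error, is classical (Le Cam, 1986); see also Axelrod et al. (2022). Our problem requires in addition an exponentially small error at the optimal rate, and a converse in terms of payoff.

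Our opponent follows the idea of Cover (1965) of turning a potential into a betting strategy. Its update is the Prod rule (Cesa-Bianchi et al., 2007) with importance weights (Auer et al., 2002). Products with an imaginary step appear in the martingale central limit theorem of McLeish (1974).

## 2. Preliminary

For $B\in[-1,1]^{m_1\times m_2}$, let $\mathrm{val}(B)=\min_x\max_yx^\top By$ over mixed strategies, and let $\mathrm{gap}_B(z)=\max_j(B^\top z)_j-\mathrm{val}(B)$. A query to entry $(i,j)$ returns an independent sign in $\{-1,1\}$ with mean $B_{ij}$. Any observation in $[-1,1]$ can be randomly rounded to a sign with the same mean, so this is the hardest case of the bounded noise model of Jiang and Zhang (2026).

**Definition 1.** A *policy with budget $N$* makes at most $N$ adaptive queries and then outputs rows $i_1,i_2,\dots$, using private randomness. It is *stationary* if it computes a mixed strategy $\bar x$ and draws the rows independently from $\bar x$.

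In round $t$, the opponent chooses a column $j_t$ and receives a fresh sign $r_t$ with mean $B_{i_tj_t}$. It knows $B$, $T$ and the policy, but not the samples or the private randomness.

**Definition 2.** The *exploitability* of a policy $\pi$ is
$$G_T^{\pm}(\pi,B)=\sup_{\text{opponent}}\ \frac1T\sum_{t=1}^T\mathbb E[B_{i_tj_t}]-\mathrm{val}(B).$$
For $G^-$, the opponent sees only its own past columns and payoffs. For $G^+$, it also sees the past rows. For a set $U$ of games, let $R^\pm_{N,T}(U)=\inf_\pi\sup_{B\in U}G_T^\pm(\pi,B)$. Define $R^{\pm,\mathrm{st}}_{N,T}(U)$ in the same way over stationary policies.

With $p_t$ denoting the conditional law of $i_t$ given $i_1,\dots,i_{t-1}$, we have
$$G_T^-\le G_T^+=\frac1T\sum_{t=1}^T\mathbb E\,\mathrm{gap}_B(p_t).\tag{1}$$
For a stationary policy, $G_1^\pm=\mathrm{gap}_B(\mathbb E[\bar x])$. We prove all lower bounds for $G^-$ and all upper bounds for $G^+$.

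**Definition 3.** A game is *regular* if its entries lie in $(-1,1)$, its NE is unique, and this NE is not pure.

Almost every game has a unique NE. If that NE is pure, the empirical equilibrium is correct with probability $1-e^{-\Omega(N)}$ and can be played forever.

**Other notations.** We write $\mathbf 1$ for the all-one vector, $e_j$ for a coordinate vector, and $\iota=\sqrt{-1}$. Distances between matrices are entrywise maxima. The positive constants $c,K$ may change between lines and never depend on $N$, $T$ or $\varepsilon$.

### 2.1. The Cost of One Round

Fix a regular game $A$ with NE $(x,y)$ and supports $I,J$. By Bohnenblust et al. (1950), uniqueness implies that $|I|=|J|=d$ and that every action outside the supports is strictly sub-optimal against the NE. Here $d\ge2$. Put $\mathcal S=I\times J$, $s_{ij}^2=1-A_{ij}^2$, and
$$M(B)=\begin{bmatrix}B_{I,J}^\top&-\mathbf 1\\ \mathbf 1^\top&0\end{bmatrix}.$$

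**Lemma 1.** *There are a ball $U_0$ around $A$ and constants $\lambda,y_0>0$ such that every $B\in U_0$ is regular with supports $I,J$, and $M(B)^{-1}$ is bounded on $U_0$. The NE $(x(B),y(B))$ satisfies $M(B)(x_I(B),\mathrm{val}(B))=(0,1)$ and $y_j(B)\ge y_0$ for $j\in J$. For every mixed strategy $z$,*
$$\lambda\|z-x(B)\|_1\le\mathrm{gap}_B(z)\le\|z-x(B)\|_1 .$$

In particular, $x(B)$ is a rational function of the entries in $\mathcal S$, with bounded derivatives on $U_0$.

Let $\mathcal D$ be the space of vectors $u\in\mathbb R^{m_2}$ supported on $J$ with $\sum_ju_j=0$. These are the directions in which the opponent can tilt $y$. For $u\in\mathcal D$ and an allocation $n\in(0,\infty)^{\mathcal S}$, define
$$v_n(u)=\sum_{(i,j)\in\mathcal S}\frac{x_i^2u_j^2s_{ij}^2}{n_{ij}},\qquad w(u)=\sum_{i\in I}x_i(Au)_i^2 .$$
The first quantity is the variance of the empirical estimate of $x^\top Au$ from $n_{ij}$ samples of each entry. The second is the variance of $(Au)_i$ for $i\sim x$.

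**Definition 4.** An allocation $n$ is *feasible* if $v_n(u)\le w(u)$ for all $u\in\mathcal D$. With $|n|=\sum_{a\in\mathcal S}n_a$, let
$$C(A)=\min\{|n|:n\text{ is feasible}\},\qquad T^*=N/C(A).$$

Thus $T^*$ is the longest horizon at which the estimation error fits, in every direction, inside the fluctuation caused by the player's own mixing. For $I=J=\{1,2\}$, the Cauchy–Schwarz inequality gives
$$C(A)=\frac{\big(\sum_{(i,j)\in\mathcal S}x_is_{ij}\big)^2}{(A_{11}-A_{12})(A_{22}-A_{21})}.$$
For matching pennies with entries $\pm\tau$, this equals $\tau^{-2}-1$.

**Lemma 2.** *The form $w$ is positive definite on $\mathcal D$. The minimum $C(A)$ is attained, and it is positive and continuous on regular games. Every feasible $n$ satisfies $n_{ij}\ge x_i^2s_{ij}^2/4$ and, in the semidefinite order,*
$$F:=\sum_{i\in I}\frac{\nabla x_i(A)\nabla x_i(A)^\top}{x_i}\ \preceq\ Q:=\mathrm{diag}(n_a/s_a^2)_{a\in\mathcal S}.$$

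Both lemmas are proved in Appendix A.

## 3. Playing a Fixed Estimate

We begin with the usual way of deploying an estimate.

**Theorem 1.** *Let $A$ be regular and let $U$ be a sufficiently small neighborhood of $A$. For all sufficiently large $N$ and all $T\ge2$,*
$$c\min\Big\{\frac{\sqrt T}N,\frac1{\sqrt N}\Big\}\le R^{-,\mathrm{st}}_{N,T}(U)\le R^{+,\mathrm{st}}_{N,T}(U)\le K\min\Big\{\frac{\sqrt T}N,\frac1{\sqrt N}\Big\}.$$
*The empirical equilibrium under uniform sampling attains the upper bound.*

The proof is in Appendix B, and the idea is as follows. With constant probability, $\bar x$ makes one of two columns better than the other by order $N^{-1/2}$. After $t$ rounds, the opponent can guess which one with an advantage of order $\min\{1,\sqrt{t/N}\}$. Its gain is the product of these two quantities. The gain is even in the estimation error, so removing the bias does not remove it.

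Two remarks relate this to Jiang and Zhang (2026). First, their sample bound holds with probability $1-O(\varepsilon)$. Truncating a policy at such a bound changes its exploitability by $O(\varepsilon)$, so Theorem 1 covers guarantees of this form. Second, their constants $\delta,\sigma_0,\sigma$ are positive semialgebraic functions of the matrix. They are therefore bounded away from zero near almost every game, and our lower bounds are not caused by their degeneration.

## 4. Lower Bound for Arbitrary Policies

A policy can hide its estimation error by correlating its actions negatively. The next theorem shows that this cannot succeed beyond $T^*$.

**Theorem 2.** *Let $A$ be regular. There is $c_A>0$ such that, for every neighborhood $U$ of $A$, there is a sequence $\eta_N\to0$ with*
$$R^-_{N,T}(U)\ge\frac1{\sqrt N}\Big(c_A\Big(1-\frac{T^*}T\Big)-\eta_N\Big)\qquad\text{for all }T\ge T^*.$$

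The proof uses the opponent in Algorithm 1. Its parameters are
$$\theta=\sqrt{2T^*},\qquad\alpha=\theta/T,\qquad\kappa=\max_{u\in\mathcal D,\,w(u)=1}\frac{2\|u\|_\infty}{y_0},\qquad\beta=\frac{e^{-\kappa^2}}\kappa.$$

> **Algorithm 1: The Imaginary-Step Opponent**
>
> **Input:** a direction $u\in\mathcal D$ with $w(u)=1$. Initialize $Z_0=1$. For $t=1,\dots,T$:
>
> 1. Draw $j_t$ from $y^t=y(B)+\beta\,\mathrm{Im}(Z_{t-1})\,u$ and observe $r_t$.
> 2. Set $\xi_t=r_tu_{j_t}/y^t_{j_t}$ and $Z_t=Z_{t-1}(1+\iota\alpha\xi_t)$.

To see that $y^t$ is a mixed strategy, note that $\alpha^2T=2T^*/T\le2$. If $|\xi_s|\le\kappa$ for all $s<t$, then $|Z_{t-1}|\le e^{\alpha^2\kappa^2T/2}\le e^{\kappa^2}$. Hence $y_j^t\ge y_0/2$ on $J$, which gives $|\xi_t|\le\kappa$ and completes the induction.

### 4.1. Analysis of the Opponent

Let $\rho=N^{-1/3}$. Draw the entries $B_a$, $a\in\mathcal S$, independently and uniformly from $[A_a-\rho,A_a+\rho]$, and let $B$ agree with $A$ elsewhere. For large $N$, all these games lie in $U\cap U_0$. Expectations in this section include this prior. All error terms are uniform over policies and over $T\ge T^*$.

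The following lemma, proved in Appendix C, limits how well any policy can locate $B$.

**Lemma 3.** *For every policy with budget $N$, there is $u\in\mathcal D$ with $w(u)=1$ such that*
$$\Big|\mathbb E\exp\big(\iota\Psi+\iota\theta\,x^\top(B-A)u\big)\Big|\le e^{-1}+o(1)$$
*uniformly over real functions $\Psi$ of the policy's samples and private randomness.*

**Proof of Theorem 2.** Fix a policy $\pi$, and take $u$ from Lemma 3. Let $G=\sup_{B\in U}G_T^-(\pi,B)$ and $\hat z=\frac1T\sum_{t\le T}e_{i_t}$. We will choose $c_A\le1$, so we may assume $G\le N^{-1/2}$.

**Step 1: The empirical frequencies are close to $x$.** Against any fixed table of rewards in $[-1,1]$, Exp3 has expected regret $O(\sqrt{Tm_2\log m_2})$ using only its own payoffs (Auer et al., 2002). The rows do not depend on the opponent's play, so this gives $\mathbb E\,\mathrm{gap}_B(\hat z)\le G+K/\sqrt T$. By Lemma 1 and $\|x(B)-x\|_1=O(\rho)$,
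$$\mathbb E\|\hat z-x\|_1=O(\rho).\tag{2}$$

**Step 2: The gain of Algorithm 1 telescopes.** Put $f_t=(Bu)_{i_t}$. Condition on $B$, on the whole row sequence, and on the opponent's past. Then $\xi_t$ has mean $f_t$, and the expected payoff in round $t$ is
$$(By(B))_{i_t}+\beta\,\mathrm{Im}(Z_{t-1})f_t\ \ge\ \mathrm{val}(B)+\beta\,\mathrm{Im}(Z_{t-1})f_t .$$
Since $\mathrm{Re}\,Z_{t-1}-\mathrm{Re}\,Z_t=\alpha\,\mathrm{Im}(Z_{t-1})\xi_t$, summing over $t$ yields
$$G\ge\frac\beta\theta\big(1-\mathrm{Re}\,\mathbb E[Z_T]\big).\tag{3}$$

**Step 3: Bounding $\mathbb E[Z_T]$.** Given $B$ and the row sequence, the mean of $Z_T$ is
$$\prod_{t\le T}(1+\iota\alpha f_t)=\exp\Big(\iota\theta\,\hat z^\top Bu+\frac{T^*}T\sum_i\hat z_i(Bu)_i^2+O(\alpha^3T)\Big).$$
We have $\alpha^3T\le2\alpha=o(1)$. The sum $\sum_i\hat z_i(Bu)_i^2$ is bounded, and by (2) it tends to $w(u)=1$ in $L^1$. For the phase, write
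$$\hat z^\top Bu=\hat z^\top Au+x^\top(B-A)u+(\hat z-x)^\top(B-A)u .$$
By (2), the last term has $L^1$ norm $O(\rho^2)=o(1/\theta)$. Lemma 3 with $\Psi=\theta\hat z^\top Au$ now gives
$$|\mathbb E[Z_T]|\le e^{T^*/T-1}+o(1).$$
Substituting this into (3), and using $1-e^{-t}\ge t/2$ on $[0,1]$, we obtain
$$G\ge\beta\sqrt{\frac{C(A)}{2N}}\Big(\frac12\Big(1-\frac{T^*}T\Big)-o(1)\Big).\qquad\blacksquare$$

## 5. A Policy That Reaches the Threshold

We now show that both the location of the threshold and the linear growth of the loss after it are correct.

**Theorem 3.** *For each $\gamma\in(0,1/2]$ and each $N$, there is a policy $\pi$ with budget $N$, depending only on $\gamma,N,m_1,m_2$, with the following property. For every regular $A$, there are a neighborhood $U$ and $c>0$ such that, for all sufficiently large $N$ and all $T\ge1$,*
$$\sup_{B\in U}G_T^+(\pi,B)\le\frac{K_A}{\sqrt N}\Big(1-\frac{(1-\gamma)T^*}T\Big)_++e^{-cN}.$$
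*The constant $K_A$ depends only on $A$, while $U$, $c$ and the required size of $N$ may also depend on $\gamma$.*

This is a statement about sample complexity, and we do not claim that the policy is computationally efficient. Its main ingredient produces a block of exact equilibrium actions.

**Proposition 1.** *Let $A$ be regular, let $n$ attain $C(A)$, and let $\gamma'>0$. There are an integer $b$ and a sequential procedure such that:*

1. *for every $B$ in a neighborhood of $A$, it stops almost surely and outputs $b$ rows with law exactly $x(B)^{\otimes b}$;*
2. *under $A$, its number of queries has mean at most $(1+\gamma')C(A)b$ and an exponential tail;*
3. *with probability at least $1/2$, decided by a private coin, it queries each $a\in\mathcal S$ at least $bn_a$ times.*

We sketch the construction and defer the proofs to Appendix D. Since $F\preceq Q$, the Gaussian limit of the samples' score is the Gaussian limit of the actions' score plus independent noise. This yields a map from about $C(A)b$ samples to $b$ nearly correct actions. With a small probability $\eta$, we replace this map by a rejection sampler that cancels its error exactly. That sampler costs $O(b)$ queries with a constant independent of $\eta$, so its contribution to the mean cost can be made negligible.

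The policy uses a list of balls, fixed in Appendix D, that covers the regular games. Ball $k$ has center $A_k$ and radius $\rho_k$.

> **Algorithm 2: The Block Policy** (with $\gamma'=\gamma/5$)
>
> 1. Query each entry $\lfloor\gamma'N/(m_1m_2)\rfloor$ times. Let $k$ be the first ball containing the empirical matrix. If there is none, go to line 3.
> 2. Let $T_k=\lfloor(1-3\gamma')N/C(A_k)\rfloor$. Run the procedure of Proposition 1 for $A_k$ repeatedly on fresh samples, and keep the first $T_k$ rows. If the budget runs out, choose the missing rows arbitrarily.
> 3. Draw all later rows independently from an optimal strategy $\bar x$ of the empirical matrix of all samples.

## 6. Combining the Bounds

Let $N_\varepsilon(T)$ be the least $N$ with $R^\pm_{N,T}(U)\le\varepsilon$, for either choice of sign. Let $N^{\mathrm{st}}_\varepsilon(T)$ be its analogue for stationary policies.

**Corollary 1.** *Let $A$ be regular, let $\gamma\in(0,1/2]$, and let $U$ be a sufficiently small neighborhood of $A$. As $\varepsilon\to0$, uniformly in $T$,*
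$$N_\varepsilon^{\mathrm{st}}(T)=\Theta\big(\min\{\sqrt T/\varepsilon,\ \varepsilon^{-2}\}\big)\quad(T\ge2),$$
$$N_\varepsilon(T)=\Theta\big(\log(1/\varepsilon)+\min\{T,\varepsilon^{-2}\}\big)\quad(T\ge1).$$
*If $T/\log(1/\varepsilon)\to\infty$ and $T\varepsilon^2\to0$, then every limit point of $N_\varepsilon(T)/T$ lies in $[C(A),\,C(A)/(1-\gamma)]$.*

The proof is in Appendix E.

## 7. Conclusion

We have determined how long the benefit of low bias lasts near a regular game when the player receives no feedback during play. A fixed estimate needs order $1/\varepsilon$ samples as soon as it is played twice. Correlated play keeps the loss exponentially small at an asymptotic price of $C(A)$ samples per round. At any lower price, an opponent with only bandit feedback recovers the full rate $N^{-1/2}$. We leave open the exact constant above the threshold, games with several equilibria, and an efficient policy attaining $C(A)$.

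## Appendix A. Missing Proofs in Section 2

### A.1. Proof of Lemma 1

Suppose $M(A)(z,\mu)=0$. Multiplying $A_{I,J}^\top z=\mu\mathbf 1$ by $y_J$ gives $\mu=0$. Columns outside $J$ are strictly sub-optimal, so $x+tz$ is optimal for small $t$. Uniqueness forces $z=0$, and hence $M(A)$ is invertible.

For $B$ near $A$, solve the equalizing equations on $I\times J$ for both players. Positivity and the strict inequalities persist, so the solutions form an NE. Complementary slackness and the invertibility of $M(B)$ show that it is unique.

The upper bound on the gap follows from $|B_{ij}|\le1$. For the lower bound, let $g=\mathrm{gap}_B(z)$. Then
$$g\ge z^\top By(B)-\mathrm{val}(B)\ge c\sum_{i\notin I}z_i .$$
The numbers $g_j=(B^\top z)_j-\mathrm{val}(B)$, $j\in J$, are at most $g$ and have a nonnegative average under $y(B)$. Hence $|g_j|\le g/y_0$. It follows that
$$M(B)(z_I-x_I(B),0)=\Big((g_j)_{j\in J}-B_{I^c,J}^\top z_{I^c},\ -\sum_{i\notin I}z_i\Big)$$
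has norm $O(g)$. Therefore $\|z-x(B)\|_1=O(g)$. ∎

### A.2. Proof of Lemma 2

For $u\in\mathcal D$, we have $x^\top Au=0$. If $(Au)_I=0$, then $M(A)^\top(u_J,0)=0$, so $u=0$. By dimension, $u\mapsto(Au)_I$ is a bijection from $\mathcal D$ onto $\{f\in\mathbb R^I:x_I^\top f=0\}$. In particular, $w$ is positive definite and feasible allocations exist.

Taking $u=e_j-e_{j'}$ gives $x_i^2s_{ij}^2/n_{ij}\le w(u)\le4$. Hence the minimum is positive and is attained by compactness. A small change of $A$ multiplies $w$ and each $x_i^2s_{ij}^2$ by factors uniformly close to one. Rescaling $n$ then proves continuity.

Finally, fix $H\in\mathbb R^{\mathcal S}$, and let $\dot x$ be the derivative of $x(\cdot)$ at $A$ in direction $H$. Since $\sum_i\dot x_i=0$, there is $u\in\mathcal D$ with $(Au)_i=\dot x_i/x_i$ on $I$. Differentiating $x(B)^\top Bu=0$ gives $\dot x^\top Au=-x^\top Hu$. Treating $H$ as a vector in the quadratic forms, the Cauchy–Schwarz inequality gives
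$$H^\top FH=w(u)=\dot x^\top Au=-x^\top Hu\le\sqrt{v_n(u)\,H^\top QH}.$$
Since $v_n(u)\le w(u)$, we conclude that $H^\top FH\le H^\top QH$. ∎

## Appendix B. Missing Proofs in Section 3

### B.1. Proof of the Lower Bound in Theorem 1

Fix distinct $j,j'\in J$. Let $u=e_j-e_{j'}$ and $\mu_B=\bar x^\top Bu$. Let $t=2k+1$ be the largest odd integer not exceeding $T/2$, so that $t\ge T/6$.

The opponent plays $y(B)$ for $t$ rounds and rounds each $y_0r_su_{j_s}/y_{j_s}(B)\in[-1,1]$ to a sign. Given $\bar x$, these signs are independent with mean $y_0\mu_B$. Let $W$ be their majority. In the remaining rounds, the opponent plays $y(B)+y_0Wu$.

The mean $h(q)$ of the majority of $t$ signs with mean $q$ is odd and increasing. For $q^2\le1/t$,
$$h'(q)=t\binom{2k}k4^{-k}(1-q^2)^k\ge t\cdot\frac1{\sqrt{2t}}\cdot\frac12\ge\frac{\sqrt t}3 .$$
Since $\bar x^\top By(B)\ge\mathrm{val}(B)$, it follows that
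$$G_T^-(\pi,B)\ge\tfrac12\mathbb E\big[y_0\mu_Bh(y_0\mu_B)\big]\ge\tfrac16\mathbb E\big[y_0|\mu_B|\min\{1,\sqrt t\,y_0|\mu_B|\}\big].\tag{4}$$

Let $A'$ be obtained by adding $c/\sqrt N$ to column $j$ of $A$. Each query contributes $O(c^2/N)$ to the Kullback–Leibler divergence between the two sampling histories. For small $c$, Pinsker's inequality bounds the total variation distance between the two laws of $\bar x$ by $1/2$.

For every $\bar x$, we have $\mu_{A'}=\mu_A+c/\sqrt N$. Thus, under one game $B\in\{A,A'\}$, the event $|\mu_B|\ge c/(2\sqrt N)$ has probability at least $1/4$. Substituting into (4) proves the claim. ∎

### B.2. Proof of the Upper Bound in Theorem 1

Query each entry $\lfloor N/(m_1m_2)\rfloor$ times, and let $\bar x$ be optimal for the empirical matrix $\hat B$. Take $U$ at positive distance from the complement of $U_0$. For $B\in U$, set $\xi=(\bar x-x(B))\mathbb 1\{\hat B\in U_0\}$. Hoeffding's inequality and a second-order expansion of $x(\cdot)$ give
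$$\Pr(\hat B\notin U_0)\le Ke^{-cN},\qquad\|\mathbb E\xi\|\le K/N,\qquad\mathbb Ee^{cN\|\xi\|^2}\le K .$$

We have $p_{t+1}=\mathbb E[\bar x\mid i_1,\dots,i_t]$. For each coordinate $k$, summing over row histories gives
$$\mathbb E|p_{t+1,k}-x_k(B)|\le Ke^{-cN}+\mathbb E_{\omega\sim x(B)^{\otimes t}}\Big|\mathbb E_\xi\Big[\xi_k\prod_{s\le t}\Big(1+\frac{\xi_{\omega_s}}{x_{\omega_s}(B)}\Big)\Big]\Big| .$$
Let $\xi'$ be an independent copy of $\xi$, and put $L=\sum_{i\in I}\xi_i\xi_i'/x_i(B)$. Since $\sum_i\xi_i=0$, Cauchy–Schwarz bounds the square of the last term by $\mathbb E[\xi_k\xi_k'(1+L)^t]$. Using $|(1+L)^t-1|\le t|L|e^{t|L|}$, this is at most
$$(\mathbb E\xi_k)^2+Kt\Big(\mathbb E\big[\|\xi\|^2e^{Kt\|\xi\|^2}\big]\Big)^2\le\frac{K(t+1)}{N^2}$$
whenever $t\le c'N$, for a small constant $c'$. For every $t$, Jensen's inequality also gives $\mathbb E\|p_{t+1}-x(B)\|_1\le K/\sqrt N$. The claim follows from (1) and Lemma 1. ∎

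## Appendix C. Missing Proofs in Section 4

**Proof of Lemma 3.** Reveal $\lceil N^{5/6}\rceil$ additional samples of each $a\in\mathcal S$. Let $\mathcal H$ contain all samples and the private randomness. Let $N_a$ and $\hat B_a$ be the resulting counts and empirical means, and write $\mathbf N=(N_a)_{a\in\mathcal S}$.

*Choice of $u$.* Put $\bar n=\mathbb E\mathbf N$, so that $|\bar n|\le(1+o(1))N$. Let $u$ maximize $v_{\bar n}$ subject to $w(u)=1$. The allocation $v_{\bar n}(u)\,\bar n$ is feasible, so $v_{\bar n}(u)\ge C(A)/|\bar n|$. The function $n\mapsto1/v_n(u)$ is a weighted harmonic mean up to a constant factor, and is therefore concave. Hence
$$\mathbb E[1/v_{\mathbf N}(u)]\le1/v_{\bar n}(u)\le(1+o(1))T^*.\tag{5}$$

*The posterior.* The sampling rule contributes no factor depending on $B$ to the likelihood. Given $\mathcal H$, the entries $B_a$ are thus independent, with densities on $[A_a-\rho,A_a+\rho]$ proportional to
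$$(1+t)^{N_a(1+\hat B_a)/2}(1-t)^{N_a(1-\hat B_a)/2}.$$
By Hoeffding's inequality and a union bound over the possible counts, $|\hat B_a-B_a|\le N^{-2/5}$ for all $a$ with probability $1-o(1)$. Since $N^{-2/5}=o(\rho)$, with probability $1-o(1)$ each $\hat B_a$ lies in its prior interval at distance at least $N^{-2/5}$ from both ends.

On the latter event, which is $\mathcal H$-measurable, consider the conditional log-density of $\sqrt{N_a}(B_a-\hat B_a)/s_a$. Its domain contains $[-N^{1/60},N^{1/60}]$, its derivative vanishes at zero, and its second derivative is $-1+O(\rho)$ throughout. This variable is therefore within $o(1)$ of a standard normal in total variation, uniformly.

*Conclusion.* On that event, $x^\top(B-A)u$ is conditionally within $o(1)$ of a normal variable with variance $v_{\mathbf N}(u)$. Since $\Psi$ is $\mathcal H$-measurable and $\theta^2/2=T^*$, the quantity in the lemma is at most
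$$\mathbb Ee^{-T^*v_{\mathbf N}(u)}+o(1)\le\mathbb E\Big[\frac1{e\,T^*v_{\mathbf N}(u)}\Big]+o(1)\le e^{-1}+o(1).$$
Here we used $e^{-t}\le1/(et)$ for $t>0$, followed by (5). ∎

## Appendix D. Missing Proofs in Section 5

We use two results of Nacu and Peres (2005).

* **Their Theorem 2.** Let $f$ be real analytic on a closed interval in $(0,1)$, with values in $(0,1)$. Then an algorithm turns coins of unknown bias $p$ in that interval into a coin of bias exactly $f(p)$, and its number of tosses has an exponential tail.
* **Their Proposition 12.** A sum of i.i.d. nonnegative variables with exponential tails has an exponential tail if the number of terms does. That number need not be independent of the terms.

In Sections D.1 and D.2, we identify a matrix with its $D=d^2$ entries in $\mathcal S$.

### D.1. Two Auxiliary Lemmas

**Lemma 4.** *Let $\phi$ be holomorphic near the polydisc $\{z\in\mathbb C^{\mathcal S}:\|z-A\|_\infty\le r\}$, where $r\le1$. Suppose that $\phi$ is real at real points, $\phi(A)=0$, and $|\phi|\le L$ on the polydisc. Then a procedure outputs a sign with mean exactly $\phi(B)$ for all $B$ near $A$. Under $A$, its number of queries has an exponential tail and mean at most $K_D(1+L^2)/r^2$, where $K_D$ depends only on $D$.*

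**Proof.** Let $\ell=\lceil2^{D+1}(1+L)/r\rceil$. An equal mixture of a query to $a$ and a private sign with mean $-A_a$ has mean $\mu_a=(B_a-A_a)/2$. Add such signs until the sum reaches $\pm\ell$. By the gambler's ruin formula, the exit sign has mean $\tanh(\ell\operatorname{artanh}\mu_a)$. Under $A$, the duration has mean $\ell^2$ and an exponential tail.

Apply the Nacu–Peres algorithm for $f(p)=4p-3/2$ on $[7/16,9/16]$ to these exit signs. For $B$ near $A$, this produces signs with mean $\zeta_a=4\tanh(\ell\operatorname{artanh}\mu_a)$. By Wald's identity, each has mean cost $O(\ell^2)$ under $A$. Inverting the relation gives
$$B_a=A_a+2\tanh\big(\ell^{-1}\operatorname{artanh}(\zeta_a/4)\big).$$
For complex $|\zeta_a|\le2$, the right side is holomorphic and lies within $2\tan(0.55/\ell)\le2/\ell$ of $A_a$. The Schwarz lemma gives $|\phi(z)|\le L\|z-A\|_\infty/r$. As a function of $\zeta$, $\phi$ is therefore bounded by $2^{-D}$ on the polydisc of radius two. Its Taylor coefficients $c_\nu$, $\nu\in\mathbb Z_{\ge0}^{\mathcal S}$, are real and satisfy $|c_\nu|\le2^{-D-|\nu|}$.

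Draw $\nu$ with probability $2^{-D-|\nu|}$; these probabilities sum to one. Multiply $\nu_a$ independent signs with mean $\zeta_a$ for each $a$, and one private sign with mean $2^{D+|\nu|}c_\nu$. The product has mean $\sum_\nu c_\nu\zeta^\nu=\phi(B)$. Since $|\nu|$ has mean $D$ and an exponential tail, the cost bounds follow. ∎

Let $Y$ consist of $\lceil bn_a\rceil$ signs $Y_{a,s}$ from each entry $a\in\mathcal S$, drawn under $A$. Let $\omega\in I^b$ have law $P_0=x^{\otimes b}$. For $h\in\mathbb C^{\mathcal S}$ and $z=A+h/\sqrt b$, define the likelihood ratios
$$\Lambda_h=\prod_{a,s}\frac{1+z_aY_{a,s}}{1+A_aY_{a,s}},\qquad\Pi_h=\prod_{t\le b}\frac{x_{\omega_t}(z)}{x_{\omega_t}} .$$
For large $b$, both are holomorphic near $\|h\|_\infty\le2$. Write $\|g\|_*=\sup_{\|h\|_\infty\le1}|g_h|$.

**Lemma 5.** *There are couplings of $Y$ and $\omega$ such that $q_h=\mathbb E[\Lambda_h\mid\omega]$ satisfies $\mathbb E\|q-\Pi\|_*^2\to0$ as $b\to\infty$. Moreover, $\mathbb E\|\Pi\|_*^2$ stays bounded.*

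**Proof.** Each of $\Lambda_h$ and $\Pi_h$ is a product of $O(b)$ independent factors $1+\chi$, with $\mathbb E\chi=0$ and $|\chi|\le K/\sqrt b$. Since $\mathbb E|1+\chi|^4\le1+K/b$, both products have bounded fourth moments, uniformly for $\|h\|_\infty\le2$.

Let $X_b$ and $X_b'$ be the gradients of $\Lambda_h$ and $\Pi_h$ at $h=0$. By the central limit theorem, they converge in law to $\mathcal N(0,Q)$ and $\mathcal N(0,F)$. Expanding logarithms and applying the law of large numbers gives, for fixed $h$,
$$\Lambda_h=\exp\big(h^\top X_b-\tfrac12h^\top Qh+o_P(1)\big),\qquad\Pi_h=\exp\big(h^\top X_b'-\tfrac12h^\top Fh+o_P(1)\big).$$
For $\Pi_h$, we used that the nonlinear part of each $\chi$ is centered and $O(1/b)$, so these parts sum to $o_P(1)$.

By Lemma 2, we can take independent $X'\sim\mathcal N(0,F)$ and $X''\sim\mathcal N(0,Q-F)$. Put $X=X'+X''$. By Skorokhod's representation theorem, we can generate $Y$ from $X$, and $\omega$ from $X'$, with the correct marginals and with $X_b-X\to0$ and $X_b'-X'\to0$ in probability. Use independent randomness for these two steps. The fourth-moment bounds then imply the $L^2$ limits
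$$\Lambda_h\to e^{h^\top X-h^\top Qh/2},\qquad\Pi_h\to e^{h^\top X'-h^\top Fh/2}.$$
Since $X''$ is independent of $(X',\omega)$, the conditional mean of the first limit given $(X',\omega)$ is the second. Conditional expectation contracts $L^2$, so $\mathbb E|q_h-\Pi_h|^2\to0$ for each $h$.

Finally, for holomorphic $g$, Cauchy's formula bounds $\|g\|_*^2$ by $4^D$ times the average of $|g_h|^2$ over the torus $|h_a|=2$. Both claims follow by dominated convergence. ∎

### D.2. Proof of Proposition 1

Fix $\eta\in(0,1/2]$, to be chosen below, and define
$$\phi_\omega(h)=\frac{\Pi_h(\omega)-(1-\eta)q_h(\omega)}\eta-1 .$$
Then $\phi_\omega(0)=0$ and $\mathbb E_{P_0}\phi_\omega(h)=0$. Also,
$$\|\phi_\omega\|_*\le1+\|\Pi\|_*+\|\Pi-q\|_*/\eta .$$
By Lemma 5, there is $K_1$, independent of $\eta$, such that $\mathbb E\|\phi_\omega\|_*^2\le K_1$ once $b$ is large enough in terms of $\eta$.

The procedure has two branches. Write $B=A+h/\sqrt b$.

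* With probability $1-\eta$, query $Y$ and draw $\omega$ from its conditional law given $Y$ in the coupling of Lemma 5. Under $B$, the output has law $q_hP_0$.
* With probability $\eta$, draw $\omega\sim P_0$ and generate a sign with mean $\phi_\omega(h)$, using Lemma 4 with $r=b^{-1/2}$. Output $\omega$ if the sign is $+1$, and otherwise repeat this trial. Each trial succeeds with probability exactly $1/2$, so the output has law $(1+\phi_\omega(h))P_0$.

There are finitely many $\omega$, so Lemma 4 applies on a common neighborhood of $A$. The mixture of the two output laws is $\Pi_hP_0=x(B)^{\otimes b}$.

Under $A$, the cost has an exponential tail. By Wald's identity, its mean is at most
$$C(A)b+D+2\eta K_D(1+K_1)b .$$
Choosing first $\eta$ small and then $b$ large proves the second claim. The first branch gives the third. ∎

### D.3. Proof of Theorem 3

*The cover.* For a regular game $A'$, consider line 2 of Algorithm 2 with center $A'$ and no budget limit. Under $A'$, its cost is a sum of i.i.d. variables with exponential tails, with total mean at most $(1-2\gamma')N+O(1)$. By Chernoff's bound, it exceeds $(1-\gamma')N$ with probability at most $e^{-2c'N}$ for some $c'>0$ and all large $N$. This overflow event is determined by the private randomness and at most $N$ signs.

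Choose $\rho(A')>0$ so that every $B$ within $2\rho(A')$ of $A'$ has the following properties.

* It is regular with the same supports, and the procedure for $A'$ is exact under $B$.
* The quantities $C(B)$ and $x_i(B)^2(1-B_{ij}^2)$, for $(i,j)$ in the support, are within a factor $1+\gamma'$ of their values at $A'$.
* The likelihood ratio of one sign under $B$ relative to $A'$ is at most $e^{c'}$. Hence overflow has probability at most $e^{-c'N}$ under $B$.

The open balls of radius $\rho(A')$ cover the regular games. Fix a countable subcover $(A_k,\rho_k)_{k\ge1}$.

*Line 1.* Fix a regular $A$, lying in ball $k_0$. Choose $r>0$ such that $2r\le\min_{k\le k_0}\rho_k$ and the ball of radius $2r$ around $A$ lies in both $U_0$ and ball $k_0$. Let $U$ be the ball of radius $r$ around $A$, and let $B\in U$.

Except with probability $Ke^{-cN}$, the empirical matrix is within $r$ of $B$ at the end of line 1 and at all later times. This follows from Hoeffding's inequality and a union bound over counts. When it holds at the end of line 1, we have $k\le k_0$, and both $A$ and $B$ lie within $2\rho_k$ of $A_k$. For large $N$, it follows that
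$$T_k\ge\lfloor(1-4\gamma')T^*\rfloor\ge(1-\gamma)T^* .$$

*Rounds up to $T_k$.* Condition on such an outcome of line 1. The law of the first $T_k$ rows is within $e^{-cN}$ of $x(B)^{\otimes T_k}$ in total variation. The constant $c$ is uniform because only finitely many $k$ occur. Against independent draws from $x(B)$, no opponent gains anything in expectation. Each of these rounds thus contributes at most $2e^{-cN}$.

*Later rounds.* Together with the exceptional events, each later round contributes at most $\mathbb E\,\mathrm{gap}_B(\bar x)+Ke^{-cN}$. Except with probability $Ke^{-cN}$, there is no overflow and at least a quarter of the blocks take the first branch. Every $a\in\mathcal S$ then has at least $T_kn_a/4$ samples, where $n$ is the allocation for $A_k$. By Lemma 2, the choice of the cover, and $T_k\ge T^*/2$, this is at least $c_A'N$ for a constant $c'_A$ independent of $\gamma$.

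Let $\Sigma_{a,l}$ be the centered sum of the first $l$ samples of entry $a$. On the events above, the final empirical matrix $\hat B$ lies in $U_0$ and $\bar x=x(\hat B)$. Since $x(\cdot)$ is Lipschitz in the entries in $\mathcal S$, Lemma 1 gives
$$\mathrm{gap}_B(\bar x)\le\frac{K_A'}N\sum_{a\in\mathcal S}\max_{l\le N}|\Sigma_{a,l}|,$$
with $K'_A$ depending only on $A$. Doob's inequality yields $\mathbb E\,\mathrm{gap}_B(\bar x)\le K_A/\sqrt N+Ke^{-cN}$.

There are at most $(T-(1-\gamma)T^*)_+$ later rounds. Averaging over the $T$ rounds and decreasing $c$ completes the proof. ∎

## Appendix E. Missing Proofs in Section 6

**Proof of Corollary 1.** All the risks are nonincreasing in $N$. The stationary bound follows directly from Theorem 1. By Theorem 3, loss $\varepsilon$ is achieved if $N\ge K\varepsilon^{-2}$, and also if
$$N\ge\max\{C(A)T/(1-\gamma),\ K\log(1/\varepsilon)\}.$$
This proves the upper bounds.

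We next show that $R^-_{N,T}(U)\ge e^{-KN}/T$. The upper-left $d\times d$ block of $M(A)^{-1}$ is nonzero, since otherwise this matrix would have rank at most $2<d+1$. Choose a nonzero entry $\chi$ of the block, with index $(i,j)$. For $B=A+te_ie_j^\top$, the Sherman–Morrison formula gives $x_i(B)=x_i/(1+\chi t)$.

Take $r\le1/(2|\chi|)$ such that these games lie in $U\cap U_0$ for $|t|\le r$. For any policy, $p(t)=\Pr_B(i_1=i)$ is a polynomial of degree at most $N$. Put $\Delta=\max_{|t|\le r}|p(t)-x_i(B)|$. The polynomial $(1+\chi t)p(t)-x_i$ is bounded by $2\Delta$ on $[-r,r]$ and equals $-x_i$ at $t=-1/\chi$. Chebyshev's bound on polynomial growth gives
$$x_i\le2\Delta\Big(\frac2{r|\chi|}\Big)^{N+1}.$$
An opponent can best respond to $p_1$ in the first round and play $y(B)$ afterwards. By Lemma 1, it gains at least $\lambda\Delta/T\ge e^{-KN}/T$ on one of these games.

For $T\ge2T^*$ and large $N$, Theorem 2 gives $R^-_{N,T}(U)\ge c/\sqrt N$. Together, the two bounds give $R^-_{N,T}(U)\ge e^{-KN}$ for all $T$ and large $N$. Thus $N_\varepsilon(T)\ge c\log(1/\varepsilon)$, and in particular $N_\varepsilon(T)\to\infty$ uniformly in $T$.

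Finally, fix $\gamma''\in(0,1)$ and apply Theorem 2 at $N=N_\varepsilon(T)$. For small $\varepsilon$, either $N\ge(1-\gamma'')C(A)T$ or $c_A\gamma''/(2\sqrt N)\le\varepsilon$. Taking $\gamma''=1/2$ gives $N\ge c\min\{T,\varepsilon^{-2}\}$. If $T\varepsilon^2\to0$, letting $\gamma''\downarrow0$ gives $\liminf N_\varepsilon(T)/T\ge C(A)$. ∎
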